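# On the Worst-Case Risk of Least Squares over Uniformly Convex Classes, with Application to Sobolev and Besov Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Least Squares in random-design regression with Gaussian noise, over a uniformly bounded class that is the unit ball of a uniformly convex, or merely uniformly non-square, norm. If the $L^2$ entropy of the class is of order $\epsilon^{-p}$ with $p>2$, the worst-case risk has the order of the Gaussian width of the entire class, and it exceeds the minimax risk by a power of $n$. For these classes, this proves a principle suggested by Kur, Rakhlin and Guntuboyina: Least Squares does not localize in the non-Donsker regime. Every rate exponent strictly between $1/p$ and $2/(2+p)$ occurs. The principle can fail for other convex classes, but it holds on an open dense set of them in any normed space whose unit ball is uniformly bounded and has such entropy. As an application, we obtain the exact rate $n^{-s/d}$ for Sobolev and Besov balls on the torus, under uniform design, when $s<d/2$, the integrability index exceeds $d/s$, and the fine Besov index is finite.

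**Keywords.** Non-parametric regression, least squares, non-Donsker regime, uniform convexity, Gaussian width, Besov spaces.

## 1 Introduction and main results

Suppose that we observe
$$Y_i=f^*(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where the $X_i$ are i.i.d. with law $P$, and the $\xi_i$ are i.i.d. $N(0,1)$ and independent of the design. The function $f^*$ lies in a given convex class $\mathcal F$. By the Least Squares Estimator (LSE) we mean any measurable choice of
$$\hat f_n\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{i=1}^n(Y_i-f(X_i))^2 .$$
Write $\|\cdot\|$ and $\operatorname{dist}$ for the norm and distance of $L^2(P)$. Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Our object is the worst-case risk
$$\mathcal R_n(\mathcal F):=\sup_{f^*\in\mathcal F}\mathbb E_{f^*}\|\hat f_n-f^*\|^2 .$$
We compare it with the Gaussian width and with a localized version of the width, the offset complexity (Liang et al., 2015):
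$$W_n(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}\langle\xi,f\rangle_n,\qquad \Psi_n(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}\Big\{\langle\xi,f\rangle_n-\tfrac12\|f\|_n^2\Big\}.$$

For a uniformly bounded class with metric entropy of order $\epsilon^{-p}$, the minimax risk is of order $n^{-2/(2+p)}$ (Yang and Barron, 1999). In the non-Donsker regime $p>2$, the analysis of Birgé and Massart (1993), under a bracketing condition, guarantees only $n^{-1/p}$ for the LSE.

Both rates arise for natural classes. The LSE is optimal, up to logarithms, for multivariate isotonic regression and related classes (Han et al., 2019; Kur et al., 2019; Han, 2021). It has the slower rate for support functions (Kur et al., 2020), for convex functions on polytopes (Kur et al., 2024), and for Lipschitz functions (Wang, 2026). The last paper also removes the logarithmic gaps in convex regression. In the sequence model, suboptimality is known for certain ellipsoids and $\ell_q$ balls (Zhang, 2013; Prasadan and Neykov, 2024; Aolaritei et al., 2025).

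Each of these lower bounds rests on a bad regression function constructed for the class at hand. General results give less explicit information. Chatterjee (2014) and Prasadan and Neykov (2024) express the fixed-design risk through local Gaussian widths, which must then be evaluated. Kur and Rakhlin (2021) prove a fixed-design lower bound of the order of the *squared* width. Kur et al. (2023) show that, in fixed design, any suboptimality comes from bias.

Kur, Rakhlin and Guntuboyina (2020) asked whether the rate for a general non-Donsker class is $n^{-1/p}$, $n^{-2/(2+p)}$, or something in between. On the evidence of the examples, they suggested in their Section 1.2 that there is no localization in this regime:
$$\mathcal R_n(\mathcal F)\asymp W_n(\mathcal F).\tag{1}$$
We prove (1) under a classical geometric condition that involves neither the design nor the sample size. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, and such relations are asserted for all large $n$.

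**Assumptions: the class.**

**(A1)** $\mathcal F$ is convex, $\mathcal F=-\mathcal F$, and $|f|\le b$ for all $f\in\mathcal F$.

**(A2)** There is $\delta\in(0,1/2]$ such that, for all $f,g\in\mathcal F$, at least one of $(f+g)/2$ and $(f-g)/2$ belongs to $(1-\delta)\mathcal F$.

Condition (A2) is the *uniform non-squareness* of James (1964). It holds for the unit ball of every uniformly convex space, and in particular of every subspace of $L^q$ with $1<q<\infty$.

**Assumption: the entropy.** Let $\mathcal N(\epsilon,\mathcal F)$ be the least number of $L^2(P)$ balls of radius $\epsilon$ that cover $\mathcal F$.

**(A3)** $\log\mathcal N(\epsilon,\mathcal F)\asymp\epsilon^{-p}$ as $\epsilon\to0$.

**Theorem 1.** *Let $\mathcal F$ satisfy (A1) and (A2), let $P$ be arbitrary, and put $\Psi_n=\Psi_n(\mathcal F)$. There are $c,C>0$, depending only on $b$ and $\delta$, such that $\mathcal R_n(\mathcal F)\le C\Psi_n$ and the following hold.*

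*(a) For every $n\ge2$ and every $f^*\in\mathcal F$ with $\|f^*\|^2\le\Psi_n$,*
$$\mathbb E_{f^*}\|\hat f_n-f^*\|^2\ge c\operatorname{dist}\big(f^*,(1-\delta)\mathcal F\big)^2-C\frac{\log^2n}{n}.$$

*(b) If $\mathcal F$ spans an infinite-dimensional subspace of $L^2(P)$, then $\mathcal R_n(\mathcal F)\ge c\Psi_n-C(\log^2n)/n$ for infinitely many $n$.*

*(c) If (A3) holds for some $p>0$, then $\mathcal R_n(\mathcal F)\asymp\Psi_n$. If moreover $p>2$, then $\mathcal R_n(\mathcal F)\asymp W_n(\mathcal F)$.*

Part (b) makes no entropy assumption. It says that the usual localized upper bound cannot be improved for any such class, except possibly where that bound is already within $\log^2n$ of the parametric rate.

Relation (1) alone does not imply suboptimality, since the width can be as small as the minimax risk. Under (A2) this never happens. Let $\mathrm{fat}_t(\mathcal F)$ be the fat-shattering dimension, recalled in the Appendix. By Lemma 2 below, (A1) and (A2) imply $\mathrm{fat}_t(\mathcal F)\lesssim t^{-q}$ for every $q\ge2/\delta$.

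**Corollary 1.** *Assume (A1)–(A3) with $p>2$. Let $q\ge p$ be any finite exponent with $\mathrm{fat}_t(\mathcal F)\lesssim t^{-q}$. Then*
$$\mathcal R_n(\mathcal F)\gtrsim\frac{n^{-\alpha(p,q)}}{\log n},\qquad \alpha(p,q):=\frac{2q-p}{pq+2q-2p}<\frac{2}{2+p}.$$
*In particular, the LSE is minimax suboptimal by a power of $n$.*

Suppose that the entropy is $O(\epsilon^{-p})$ uniformly over finitely supported measures, as Kur et al. (2020) assume. Then we may take $q=p$, and the rate is $n^{-1/p}$ up to one logarithm. For non-square classes, their further hypotheses on a family of simple approximating functions are therefore unnecessary.

Under uniform convexity, the slow rate is also seen at a typical *fixed* regression function.

**Corollary 2.** *Let $\mathcal F$ be the closed unit ball of a uniformly convex Banach space, and assume (A1) and (A3) with $p>2$. Fix a sequence of LSEs and a sequence $\eta_n\to0$. The functions $f^*$ for which*
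$$\mathbb E_{f^*}\|\hat f_n-f^*\|^2>\eta_nW_n(\mathcal F)\quad\text{for infinitely many }n$$
*form a dense $G_\delta$ subset of the complete metric space $(\mathcal F,L^2(P))$.*

The next result drops both symmetry and non-squareness. It shows that (1) holds for a typical convex class.

**Theorem 2.** *Let $\mathbb X$ be a normed space of functions whose unit ball $\mathcal B$ satisfies (A1) and (A3) with $p>2$. Give the family of nonempty bounded closed convex subsets of $\mathbb X$ the Hausdorff metric of $\mathbb X$. For every $\mathcal G$ in an open dense subfamily,*
$$\mathcal R_n(\mathcal G)\asymp W_n(\mathcal G)\asymp W_n(\mathcal B).$$

In Theorem 2 the minimum defining the LSE need not be attained. We then allow any estimator in $\mathcal G$ whose residual sum of squares is within $1/n$ of the infimum.

### 1.1 The ideas behind the proof

Run Least Squares twice, with noise $\xi$ and with noise $-\xi$, and call the outputs $\hat f^+$ and $\hat f^-$. Suppose that $\|f^*\|^2\le\Psi_n$ and that both outputs are accurate. Each must then fit its noise almost as well as any member of $\mathcal F$ can. This forces the half-difference $(\hat f^+-\hat f^-)/2$ to lie near the boundary of $\mathcal F$.

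By (A2), the half-sum $(\hat f^++\hat f^-)/2$ then lies in $(1-\delta)\mathcal F$. But the half-sum is itself an approximation of $f^*$. Thus the LSE pays for fitting the noise by shrinking the signal. This is a nonlinear relative of the self-induced regularization of overparametrized linear models (Bartlett et al., 2021).

It remains to find a function of norm about $\sqrt{\Psi_n}$ whose distance from $(1-\delta)\mathcal F$ is of the same order. We do not construct it. A covering argument shows that such functions exist at every small scale under (A3). Without (A3), the Borsuk–Ulam theorem gives them at infinitely many scales, as in the Lusternik–Schnirelmann theory of nonlinear eigenvalues.

### 1.2 Discussion: which rates occur

The following examples show that the exponent in Corollary 1 is sharp and that (1) needs some geometric hypothesis.

**Proposition 1.** *Let $2<p<q<\infty$. On $\{1,2,\dots\}$ take the design $P(\{i\})\propto i^{-\beta}$, where $\beta=1+2/p-2/q$. The classes*
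$$\mathcal F_1=\Big\{f:\sum_i|f(i)|^q\le1\Big\},\qquad\mathcal F_2=\big\{f:|f(i)|\le i^{-1/q}\text{ for all }i\big\}$$
*both satisfy (A1) and (A3), and both have width of order $n^{-\alpha(p,q)}$. However,*
$$\mathcal R_n(\mathcal F_1)\asymp n^{-\alpha(p,q)},\qquad\mathcal R_n(\mathcal F_2)\asymp n^{-2/(2+p)}.$$

Note that $\mathrm{fat}_t(\mathcal F_1)\le t^{-q}$. As $q$ ranges over $(p,\infty)$, the exponent $\alpha(p,q)$ ranges over $(1/p,\,2/(2+p))$. So every intermediate rate occurs, already for $\ell_q$ balls.

The optimality of Least Squares on boxes such as $\mathcal F_2$ is familiar in the sequence model (Prasadan and Neykov, 2024). Here it shows that the orders of the entropy and the width do not determine the risk. By Theorem 2, this optimality is destroyed by arbitrarily small perturbations of the box.

All our results concern the LSE constrained to the class itself. They make no claim about penalized or sieved estimators.

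## 2 Application: the rate of Least Squares on Sobolev and Besov balls

Some classical smoothness classes, such as those defined by a pointwise bound on the derivatives, violate (A2). For them, invariance under dilation can take its place.

Let $P$ be uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix a smooth even function $\varphi$, supported in $\{1/2\le|\omega|\le2\}$, with $\sum_{j\in\mathbb Z}\varphi(2^{-j}\omega)=1$ for $\omega\ne0$. Let $\Delta_j$ multiply the Fourier coefficient at $m\in\mathbb Z^d$ by $\varphi(2^{-j}m)$. The Besov space $B^s_{\mu,\nu}$ has norm $|Pf|+[f]$, where $Pf=\int f\,dP$ and
$$[f]^\nu=\sum_{j\ge0}\big(2^{js}\|\Delta_jf\|_{L^\mu}\big)^\nu .$$

**Theorem 3.** *Let $0<s<d/2$, and let $P$ be uniform on $\mathbb T^d$. Let $\mathcal F$ be a convex class of continuous functions such that:*

1. *if $f\in\mathcal F$, then $x\mapsto2^{-s}f(2x)$ belongs to $\mathcal F$;*
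2. *$\mathcal F$ contains a ball of $B^s_{\infty,1}$ centered at zero;*
3. *$\mathcal F$ is bounded in $B^s_{\mu,\nu}$ for some $d/s<\mu\le\infty$ and $1\le\nu<\infty$.*

*Then $\mathcal R_n(\mathcal F)\asymp W_n(\mathcal F)\asymp n^{-s/d}$, while the minimax risk is of order $n^{-2s/(2s+d)}$.*

**Corollary 3.** *Let $0<s<d/2$ and $d/s<\mu\le\infty$. Under uniform design on $\mathbb T^d$, the LSE has worst-case risk of order $n^{-s/d}$ on each of the following classes:*

- *the unit ball of $B^s_{\mu,\nu}$, for $1\le\nu<\infty$;*
- *for integer $s$, the Sobolev ball $\{f:\sum_{|\kappa|\le s}\|\partial^\kappa f\|_{L^\mu}\le1\}$;*
- *for integer $s$, the class $\{f\in W^{s,\infty}:|Pf|\le1,\ D^sf\in\Gamma\text{ a.e.}\}$, where $\Gamma$ is a compact convex set of symmetric $s$-tensors with zero in its interior.*

Indeed, condition 1 is immediate for these classes. Conditions 2 and 3 follow from the embeddings in Fact 6.

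The case $s=1$, $\mu=\infty$ is the periodic counterpart of the Lipschitz result of Wang (2026). To our knowledge the general statement is new. Hölder balls of non-integer order have $\nu=\infty$ and are not covered.

## 3 Proofs

**Notation.** The letters $c,C$ denote positive constants whose values vary. We assume the usual measurability of suprema. Outside Theorem 2, we assume that the LSE exists. Standard tools are listed as Facts in the Appendix.

For a convex class $\mathcal G$ and $f\in\mathcal G$, put $B_{\mathcal G}(f,r)=\{g\in\mathcal G:\|g-f\|\le r\}$ and
$$F(h)=\langle\xi,h\rangle_n-\tfrac12\|h\|_n^2,\qquad\Psi_{\mathcal G}(f)=\mathbb E\sup_{g\in\mathcal G}F(g-f),\qquad\rho(f)=\mathbb E_f\|\hat f_n-f\|_n^2 .$$
When $f^*=f$, the supremum is attained at $g=\hat f_n$. Also, $\Psi_n(\mathcal F)=\Psi_{\mathcal F}(0)$. Finally, set $\epsilon_n=n^{-1/(2+p)}$.

### 3.1 Proof of Theorem 1

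We start with two known consequences of convexity; see Wang (2026, Section 3.2).

**Lemma 1.** *For $f,f_0\in\mathcal G$,*
$$\rho(f)\le2\Psi_{\mathcal G}(f),\qquad\Psi_{\mathcal G}(f_0)\le\Psi_{\mathcal G}(f)+\sqrt{\rho(f)}\,\|f-f_0\|.$$

*Proof.* Let $u=\hat f_n-f$ when $f^*=f$. The projection inequality $\langle\xi-u,u\rangle_n\ge0$ gives $\|u\|_n^2\le2F(u)$, which implies the first claim.

Next, $\sup_gF(g-f)=\frac12\|\xi\|_n^2-\frac12\operatorname{dist}_n(f+\xi,\mathcal G)^2$. This is a concave function of the vector $(f(X_i))_i$, with gradient $u-\xi$. Hence
$$\sup_gF(g-f_0)\le\sup_gF(g-f)+\langle u-\xi,f_0-f\rangle_n .$$
Take expectations and apply Cauchy–Schwarz. ∎

The next lemma is an elementary case of the link between shattering and Banach space type (Gurvits, 2001).

**Lemma 2.** *Under (A1) and (A2), $\mathrm{fat}_t(\mathcal F)\le2(b/t)^{2/\delta}$.*

*Proof.* For a linear functional $u$, put $\|u\|_*=\sup_{f\in\mathcal F}u(f)$. By (A2),
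$$\frac{\|u+v\|_*+\|u-v\|_*}{2}=\sup_{f,g\in\mathcal F}\Big\{u\Big(\frac{f+g}2\Big)+v\Big(\frac{f-g}2\Big)\Big\}\le(2-\delta)\max(\|u\|_*,\|v\|_*).$$
By induction, any $2^k$ point evaluations have a signed sum of norm at most $b(2-\delta)^k$.

Suppose that the points are $t$-shattered. Take half the difference of the functions realizing two opposite sign patterns. This shows that every signed sum has norm at least $2^kt$. Thus $t/b\le(1-\delta/2)^k\le2^{-k\delta/2}$. ∎

We also need a comparison of norms whose remainder is a *small* multiple of $\Psi_n$. It is proved in the Appendix.

**Lemma 3.** *Assume (A1). Let $D_n$ be the larger of*
$$\mathbb E\sup_{h\in\mathcal F}\big(\|h\|_n^2-19\|h\|^2\big)\quad\text{and}\quad\mathbb E\sup_{h\in\mathcal F}\big(\|h\|^2-19\|h\|_n^2\big).$$
*Then $D_n\le C(b)\Psi_n$. If also $\mathrm{fat}_t(\mathcal F)\le Kt^{-q}$ with $q>2$, then for $0<\tau\le b$,*
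$$D_n\le C(b)\,\tau\Psi_n+C(b,K,q)\,\tau^{2-q}\,\frac{\log^2(enb/\tau)}{n}.$$

The following lemma supplies the unfavorable regression functions.

**Lemma 4.** *Let $0<\gamma<1$.*

*(a) Let $\mathcal F$ be convex, symmetric, totally bounded and infinite-dimensional in $L^2(P)$. There are $f\in\mathcal F$ of arbitrarily small positive norm with $\operatorname{dist}(f,(1-\gamma)\mathcal F)>\gamma\|f\|/2$.*

*(b) Let $\mathcal B$ satisfy (A1) and (A3) with $p>0$. Let $G$ be convex with $a\mathcal B\subset G\subset a'\mathcal B$, where $a,a'>0$. There is $c>0$ such that, for every $r\in(0,1]$, some $f\in G$ has $\|f\|\le r$ and $\operatorname{dist}(f,(1-\gamma)G)\ge cr$.*

*Proof.* Let $U$ be the closed unit ball of $L^2(P)$.

(a) Let $K$ be the closure of $\mathcal F$ in $L^2(P)$, which is compact. If the claim fails, there is $r>0$ such that $\operatorname{dist}(x,(1-\gamma)K)\le\gamma\|x\|/2$ for all $x\in K\cap rU$.

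Define a map $T$ on $K\cap rU$ as follows. Project $x$ metrically onto $(1-\gamma)K$, divide by $1-\gamma$, and retract radially onto $rU$. Then $T$ is odd and continuous, maps $K\cap rU$ into itself, and satisfies
$$\|Tx\|\ge\min\Big\{r,\ \frac{1-\gamma/2}{1-\gamma}\|x\|\Big\}.$$

By compactness, some orthogonal projection $Q$ of finite rank $m$ satisfies $\|x-Qx\|<r$ on $K$. The set $K\cap rU$ contains a centered sphere $S$ of an $(m+1)$-dimensional subspace. For large $j$, every point of $T^jS$ has norm $r$. So $QT^j$ is an odd continuous map from $S$ to $\mathbb R^m$ without zeros. This contradicts the Borsuk–Ulam theorem.

(b) Let $t=(1-\gamma)^J$ for an integer $J$, and let $c\le\gamma t/2$. Suppose that the claim fails for some $r$, so that
$$G\cap rU\subset(1-\gamma)G+crU .$$
Put $\epsilon=cr/\gamma\le tr/2$, and take $f\in G$ with $\|f\|\le tr/2$. By induction on $j\le J$,
$$f=(1-\gamma)^jf_j+e_j,\qquad f_j\in G,\qquad\|e_j\|\le cr\sum_{i<j}(1-\gamma)^i\le\epsilon .$$
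The induction can be continued at each step because $\|f_j\|\le tr/(1-\gamma)^j\le r$. Therefore
$$a\mathcal B\cap(tr/2)U\subset ta'\mathcal B+\epsilon U .$$

Split $\frac a2\mathcal B$ into $\mathcal N(tr/4,\frac a2\mathcal B)$ pieces of diameter at most $tr/2$. Each piece lies in a translate of $a\mathcal B\cap(tr/2)U$. Hence
$$\log\mathcal N\big(2\epsilon,\tfrac a2\mathcal B\big)\le\log\mathcal N\big(tr/4,\tfrac a2\mathcal B\big)+\log\mathcal N(\epsilon,ta'\mathcal B).$$
For small $c$, apply (A3) and multiply by $\epsilon^p$. This gives
$$(a/4)^p\le C\big[(2ac/(\gamma t))^p+(ta')^p\big],$$
where $C$ depends only on $\mathcal B$ and $P$. The inequality is false if we first take $t$ small and then take $c$ small, both independently of $r$. ∎

**Lemma 5.** *Under (A1) and (A3) with $p>2$, we have $W_n(\mathcal F)\lesssim\Psi_n(\mathcal F)+\epsilon_n^2$.*

*Proof.* Let $N\subset\mathcal F$ be a maximal $\epsilon_n$-separated set. Chaining over dyadic radii $r\ge\epsilon_n$, with Fact 3 at each step, gives
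$$W_n(N)\lesssim\sum_r\Big(\frac{r^{1-p/2}}{\sqrt n}+\frac{r^{-p}}n\Big)\lesssim\epsilon_n^2 .$$
Every member of $\mathcal F$ has the form $v+2h$, with $v\in N$, $h\in\mathcal F$ and $\|h\|\le\epsilon_n$. Now use $\langle\xi,h\rangle_n=F(h)+\frac12\|h\|_n^2$ and the first bound of Lemma 3. ∎

*Proof of Theorem 1.* Fix $f=f^*$. Let $\hat f^\pm$ be the LSE computed from the responses $f(X_i)\pm\xi_i$, and set
$$x=\frac{\hat f^+-\hat f^-}2\in\mathcal F,\qquad y=\frac{\hat f^++\hat f^-}2,\qquad Z=\sup_{h\in\mathcal F}F(h).$$
The function $x$ is the average of $\hat f^+-f$ and $-(\hat f^--f)$. Concavity of $F$ and symmetry of the noise give
$$\Psi_{\mathcal F}(f)\le\mathbb EF(x)\le\mathbb EZ=\Psi_n,\qquad\mathbb E\|x\|_n^2\le\rho(f).\tag{2}$$

*The upper bound.* By (2) and Lemma 1, $\rho(f)\le2\Psi_n$. Apply Lemma 3 to $(\hat f_n-f)/2\in\mathcal F$. This gives $\mathcal R_n(\mathcal F)\le C\Psi_n$.

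*A second moment bound.* We claim that
$$\mathbb EZ^2\le\Psi_n^2+C\Psi_n/n.\tag{3}$$
Let $\hat h$ be the LSE when $f^*=0$. Then $Z=F(\hat h)$ and $\|\hat h\|_n^2\le2Z$. The gradient of $nZ$ in $\xi$ is $(\hat h(X_i))_i$. The Gaussian Poincaré inequality therefore gives $\mathbb E\operatorname{Var}(nZ\mid X)\le2n\Psi_n$.

Let $H=n\mathbb E_\xi Z$, and let $H^{(i)}$ be its value when $X_i$ is replaced by an independent copy $X_i'$. Use $\hat h$ as a competitor in the modified problem, with a fresh noise variable at $X_i'$. This gives
$$H-H^{(i)}\le a_i+\tfrac12\mathbb E_\xi\hat h(X_i')^2,\qquad a_i:=\mathbb E_\xi[\xi_i\hat h(X_i)].$$
Metric projections are monotone, so $\hat h(X_i)$ is nondecreasing in $\xi_i$. Hence $0\le a_i\le b$. Moreover,
$$\sum_ia_i=n\mathbb E_\xi\big[Z+\tfrac12\|\hat h\|_n^2\big]\le2n\mathbb E_\xi Z .$$
The Efron–Stein inequality and the upper bound just proved yield
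$$\operatorname{Var}H\le\sum_i\mathbb E(H-H^{(i)})_+^2\le Cn\big(\Psi_n+\mathbb E\|\hat h\|^2\big)\le Cn\Psi_n .$$
This proves (3).

*Part (a).* Put $\Delta=\operatorname{dist}(f,(1-\delta)\mathcal F)$, so that $\Delta^2\le\delta^2\|f\|^2\le\delta^2\Psi_n$. We may assume that $n\Psi_n\ge1$, since otherwise the claim is trivial.

Suppose first that $\rho(f)\ge\delta^2\Psi_n/16$. Lemmas 2 and 3, with $\tau$ a sufficiently small constant, give
$$\rho(f)\le19\,\mathbb E\|\hat f_n-f\|^2+\frac{\delta^2\Psi_n}{32}+C\frac{\log^2n}n .$$
The claim follows in this case.

Suppose now that $\rho(f)<\delta^2\Psi_n/16$. Let $A$ be the event that $x\in(1-\delta)\mathcal F$. On $A$,
$$F(x)=(1-\delta)F\Big(\frac x{1-\delta}\Big)+\frac{\delta}{2(1-\delta)}\|x\|_n^2\le(1-\delta)Z+\delta\|x\|_n^2 .$$
Off $A$ we have $F(x)\le Z$. Lemma 1 and (2) therefore give
$$\Psi_n-\sqrt{\rho(f)}\,\|f\|\le\Psi_{\mathcal F}(f)\le\Psi_n-\delta\,\mathbb E[Z1_A]+\delta\rho(f).$$
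It follows that
$$\mathbb E[Z1_A]\le\rho(f)+\delta^{-1}\sqrt{\rho(f)\Psi_n}\le\Psi_n/2 .$$
Thus $\mathbb E[Z1_{A^c}]\ge\Psi_n/2$. By Cauchy–Schwarz and (3), $\Pr(A^c)\ge c$. On $A^c$, assumption (A2) forces $y\in(1-\delta)\mathcal F$. Hence
$$\mathbb E\|\hat f_n-f\|^2\ge\mathbb E\|y-f\|^2\ge c\Delta^2 .$$

*Part (b).* By Lemma 2 and Fact 4, $\mathcal F$ is totally bounded and $\Psi_n\le W_n(\mathcal F)\to0$. Also $\Psi_n>0$ for every $n$, because $\mathcal F$ contains a segment centered at zero that is nontrivial in $L^2(P)$.

Take $f$ from Lemma 4(a) with $\gamma=\delta$. Let $n$ be the largest integer with $\Psi_n\ge\|f\|^2$. This integer tends to infinity as $\|f\|\to0$. Using the maximizer for $n$ observations as a competitor for $n+1$ observations gives
$$(n+1)\Psi_{n+1}\ge n\Psi_n-b^2/2 .$$
So $\|f\|^2>\Psi_{n+1}\ge\Psi_n/2-b^2/(2n)$. Now apply part (a).

*Part (c).* Apply Lemma 4(b) with $G=\mathcal F$, $\gamma=\delta$ and $r=\sqrt{\Psi_n}$. Part (a) then gives $\mathcal R_n(\mathcal F)\ge c\Psi_n-C(\log^2n)/n$ for all large $n$. Fact 1 gives $\mathcal R_n(\mathcal F)\gtrsim\epsilon_n^2$, which dominates $(\log^2n)/n$. Hence $\mathcal R_n(\mathcal F)\gtrsim\Psi_n+\epsilon_n^2$. For $p>2$, we conclude by Lemma 5 and the inequality $\Psi_n\le W_n(\mathcal F)$. ∎

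**Remark 1.** In fixed design, with all norms empirical, the proof of (a) needs neither Lemma 3 nor Efron–Stein, and so it needs no uniform bound. It gives $\rho(f^*)\ge\frac1{16}\operatorname{dist}_n(f^*,(1-\delta)\mathcal F)^2$ whenever $\max(1/n,\|f^*\|_n^2)\le\Psi_n$.

### 3.2 Proof of Corollary 1

Write $W=W_n(\mathcal F)$. Since $\mathcal F$ contains a pair $\pm h$ with $\|h\|>0$, we have $n^{-1/2}\lesssim W\le b$. Take
$$\tau=\Big(\frac{\log^2n}{nW}\Big)^{1/(q-1)},$$
which tends to zero. Lemma 3 gives $D_n\le C\tau W$. Put $\epsilon^2=16C\tau W$.

By Markov's inequality, with probability at least $1/2$,
$$\|h\|^2\le19\|h\|_n^2+\epsilon^2/8\quad\text{for all }h\in\mathcal F .$$
On this event, every $\epsilon$-separated subset of $\mathcal F$ is $c\epsilon$-separated in $\|\cdot\|_n$. Sudakov's inequality and (A3) give
$$W^2\gtrsim n^{-1}\epsilon^{2-p}\asymp n^{-1}(\tau W)^{1-p/2}.$$
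With $\kappa=(p-2)/(2q-2)<1/2$, this reads
$$W^{1+p/2-\kappa}\gtrsim n^{-(1-\kappa)}(\log n)^{-2\kappa}.$$
Now $(1-\kappa)/(1+p/2-\kappa)=\alpha(p,q)$ and $2\kappa/(1+p/2-\kappa)<1$. Theorem 1(c) gives the stated bound. The inequality $\alpha(p,q)<2/(2+p)$ simplifies to $p>2$. ∎

### 3.3 Proofs of Corollary 2 and Theorem 2

The remaining results use a variant of the two-point lemma of Kur et al. (2020). It works directly in $L^2(P)$, so it needs no comparison of norms.

**Lemma 6.** *Let $\mathcal G$ be convex and uniformly bounded by $L$, and let $0,f\in\mathcal G$. Suppose that $w\ge n^{-1/2}$ and*
$$W_n(\mathcal G)\le Lw,\qquad\Psi_{\mathcal G}(0)\ge w,\qquad\|f\|^2\le w/2,\qquad W_n(B_{\mathcal G}(f,r))\le w/4 .$$
*Then $\mathbb E_f\|\hat f_n-f\|^2\ge c(L)\,r^2$.*

*Proof.* Lemma 1 gives $w\le\Psi_{\mathcal G}(f)+\sqrt{w\Psi_{\mathcal G}(f)}$, and so $\Psi_{\mathcal G}(f)\ge w/3$.

Let $V=\sup_{g\in\mathcal G}\langle\xi,g-f\rangle_n$. Replacing one pair $(X_i,\xi_i)$ by a copy changes $V$ by at most $2L(|\xi_i|+|\xi_i'|)/n$. By Efron–Stein,
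$$\mathbb EV^2\le L^2w^2+CL^2/n\le CL^2w^2 .$$
Let $E$ be the event that $\|\hat f_n-f\|>r$. Then
$$w/3\le\mathbb E\langle\xi,\hat f_n-f\rangle_n\le w/4+\mathbb E[V1_E]\le w/4+CLw\sqrt{\Pr(E)} .$$
Hence $\Pr(E)\ge c(L)$. ∎

We record two further observations. Let $\mathcal B$ satisfy (A1), and let $\mathcal G$ be convex. For $0<a\le1$ we have $F(ah)\ge aF(h)$, so
$$\mathcal G\supset a\mathcal B\quad\Longrightarrow\quad\Psi_{\mathcal G}(0)\ge a\Psi_n(\mathcal B).\tag{4}$$
Since $\Psi_{\mathcal G}(f)\le W_n(\mathcal G)$, Lemmas 1 and 3 give
$$\mathcal G\subset a'\mathcal B\quad\Longrightarrow\quad\mathcal R_n(\mathcal G)\lesssim W_n(\mathcal B).\tag{5}$$

The approximate minimizers allowed in Theorem 2 lie within $1/n$, in $\|\cdot\|_n$, of the exact projection onto the closure of the set of fitted vectors. Lemma 1 applies to that projection. So Lemma 6 and (5) remain valid for these estimators when $n$ is large.

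*Proof of Corollary 2.* A uniformly convex Banach space is reflexive. Thus $\mathcal F$ is weakly compact, and its image in $L^2(P)$ is closed. For fixed $n$, the risk is continuous in $f^*$. Indeed, the loss is bounded and continuous, and the Kullback–Leibler divergence between the laws of the data under $f$ and $g$ is $n\|f-g\|^2/2$. Hence the sets
$$O_N=\bigcup_{n\ge N}\big\{f:\mathbb E_f\|\hat f_n-f\|^2>\eta_nW_n(\mathcal F)\big\}$$
are open. By Baire's theorem it suffices to show that they are dense.

Fix $a\in(0,1)$ and $f_0\in(1-a)\mathcal F$. Put $G=\mathcal F-f_0$, so that $a\mathcal F\subset G\subset2\mathcal F$. By (4) and Theorem 1(c), for some $c_0>0$ and all large $n$,
$$\Psi_G(0)\ge w:=c_0W_n(\mathcal F)\ge n^{-1/2}.$$
By uniform convexity, there is $\gamma\in(0,1/2)$ with the following property: two points of $\mathcal F$ whose midpoint lies outside $(1-2\gamma)\mathcal F$ differ by an element of $(c_0/4)\mathcal F$.

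Lemma 4(b) gives $f\in G$ with $\|f\|^2\le w/2$ such that the convex set $B_G(f,c\sqrt w)$ misses $(1-\gamma)G$. Since
$$f_0+(1-\gamma)G=\gamma f_0+(1-\gamma)\mathcal F\supset(1-2\gamma)\mathcal F,$$
this set lies in $f+(c_0/4)\mathcal F$. Its width is therefore at most $w/4$.

By Lemma 6 and translation, the risk at $f_0+f$ is at least $c'W_n(\mathcal F)$, with $c'$ independent of $n$. As $n\to\infty$ we have $\|f\|\to0$, so $f_0$ lies in the closure of $O_N$. Such functions $f_0$ are dense in $\mathcal F$. ∎

*Proof of Theorem 2.* Fix a bounded closed convex set $\mathcal F\subset\mathbb X$ and $\eta\in(0,1)$. After a translation, $0\in\mathcal F$. Put $G_0=\mathcal F+\eta\mathcal B$. Choose $\kappa\in(0,1/2)$ and $a'$ such that $G:=G_0/(1-\kappa)$ satisfies
$$\eta\mathcal B\subset G\subset\mathcal F+2\eta\mathcal B\subset a'\mathcal B .$$
Write $W_n=W_n(\mathcal B)$. By Lemma 5, there are $c_0,C_0>0$ such that for every large $n$,
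$$W_n\le C_0\epsilon_n^2\qquad\text{or}\qquad\eta\Psi_n(\mathcal B)\ge w:=c_0W_n.\tag{6}$$

Put $\lambda=\min(1,c_0/(16a'))$ and $\gamma=\lambda\kappa/2$. Lemma 4(b) gives $c_1>0$ and functions $v_j\in G$, $j\ge1$, with
$$\|v_j\|\le2^{-j},\qquad\operatorname{dist}(v_j,(1-\gamma)G)>c_12^{-j}.$$
Let $\mathcal F'$ be the convex hull of $G_0$ and the $v_j$. We show that the conclusion holds for every convex $\mathcal G$ with
$$\mathcal F'\subset\mathcal G\subset\mathcal F'+\gamma\eta\mathcal B.\tag{7}$$

Clearly $W_n(\mathcal G)\asymp W_n$, and (5) gives the upper bound on the risk. For those $n$ with $W_n\le C_0\epsilon_n^2$, the lower bound is Fact 1. For the other large $n$, (4) and (6) give $\Psi_{\mathcal G}(0)\ge w\ge8n^{-1/2}$.

Every $g\in\mathcal G$ can be written as
$$g=\theta u+(1-\theta)v+e,$$
with $\theta\in[0,1]$, $u\in G_0$, $v\in\operatorname{conv}\{v_j\}$ and $e\in\gamma G$. Thus $g\in(1-\theta\kappa+\gamma)G$. If $\|g-v_j\|\le c_12^{-j}$, then $g\notin(1-\gamma)G$, and so $\theta<\lambda$. Consequently,
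$$B_{\mathcal G}(v_j,c_12^{-j})\subset2\lambda a'\mathcal B+\operatorname{conv}\{0,v_1,v_2,\dots\}.$$
The width of the right side is at most $w/8+n^{-1/2}\sum_j\|v_j\|\le w/4$. Take the least $j$ with $4^{-j}\le w/2$. Lemma 6 gives $\mathcal R_n(\mathcal G)\gtrsim4^{-j}\gtrsim W_n$.

Finally, let $\mathcal G$ be closed and convex, at Hausdorff distance less than $\gamma\eta/2$ from $\mathcal F'+(\gamma\eta/2)\mathcal B$. The second inclusion in (7) is immediate. The first follows by comparing support functions and applying the Hahn–Banach theorem. We have found an open set of classes satisfying the conclusion, centered within $3\eta$ of $\mathcal F$. ∎

### 3.4 Proof of Theorem 3

We may decrease $\mu$ so that $2<d/s<\mu<\infty$. Let $\mathcal B$ be the unit ball of $B^s_{\mu,\nu}$. Facts 2 and 6 give $W_n(\mathcal B)\lesssim n^{-s/d}$. Together with (5), this proves the upper bounds. The minimax rate follows from Facts 1 and 6.

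*Fitting the noise at zero.* Divide the torus into cubes of side $h=1/\lceil n^{1/d}\rceil$. Place in each cube $Q$ a rescaled copy $\phi_Q$ of a fixed smooth bump of height one. For signs $\sigma_Q$, put $g_\sigma=h^s\sum_Q\sigma_Q\phi_Q$. For an integer $M>s$,
$$\|\Delta_jg_\sigma\|_\infty\le C\min(h^s,2^{-jM}h^{s-M}).$$
So the $g_\sigma$ are uniformly bounded in $B^s_{\infty,1}$, and $ag_\sigma\in\mathcal F$ for a fixed $a>0$.

With probability bounded below, a given cube contains a design point at which $\phi_Q\ge1/2$. Hence $\mathbb E|\sum_i\xi_i\phi_Q(X_i)|\ge c$. Choosing the best signs gives, for large $n$,
$$W_n(\mathcal F)\ge\Psi_{\mathcal F}(0)\ge ch^s-Ch^{2s}\ge w:=c_0n^{-s/d}.$$

*A function that leaves no room for the noise.* Let $S=\sup_{f\in\mathcal F}[f]^\nu<\infty$, and fix $\eta>0$. Choose $f_1\in\mathcal F$ and $J$ with
$$\sum_{j\le J}\big(2^{js}\|\Delta_jf_1\|_{L^\mu}\big)^\nu\ge S-\eta .$$
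For $j\le J$, choose a bounded function $\psi_j$ with $\|\psi_j\|_{L^{\mu/(\mu-1)}}\le1$ and $P(\psi_j\Delta_jf_1)=\|\Delta_jf_1\|_{L^\mu}$.

Let $b$ be a uniform bound for $\mathcal F$, and let $k$ be the least integer with $b^22^{-2ks}\le w/2$. Then $2^k\asymp n^{1/(2d)}$. The function $f=2^{-ks}f_1(2^k\cdot)$ belongs to $\mathcal F$ and satisfies $\|f\|^2\le w/2$. Moreover,
$$\Delta_{j+k}f=2^{-ks}(\Delta_jf_1)(2^k\cdot).$$

Let $g\in B_{\mathcal F}(f,\kappa2^{-ks})$. Testing $\Delta_{j+k}g$ against $\psi_j(2^k\cdot)$ gives, for $j\le J$,
$$2^{(j+k)s}\|\Delta_{j+k}g\|_{L^\mu}\ge2^{js}\|\Delta_jf_1\|_{L^\mu}-C\kappa2^{js}\|\psi_j\|_\infty .$$
Take $\kappa>0$ small, depending on $\eta$ but not on $n$. Then the levels up to $J+k$ contribute at least $S-2\eta$ to $[g]^\nu$. Since $[g]^\nu\le S$, the higher levels contribute at most $2\eta$.

The operators $\Delta_j$ are uniformly bounded on $L^\mu$, and $\Delta_i\Delta_j=0$ for $|i-j|\ge2$. It follows that
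$$\sum_{j>J+k}\Delta_jg\in C\eta^{1/\nu}\mathcal B .$$
Each remaining term $\Delta_jg$ has $L^2$ norm at most $C2^{-js}$ and lies in a fixed space of dimension at most $C2^{jd}$. A ball of radius $r$ in an $m$-dimensional subspace of $L^2(P)$ has width at most $r\sqrt{m/n}$. Summing over the levels, including the constant term, we obtain
$$W_n\big(B_{\mathcal F}(f,\kappa2^{-ks})\big)\le C\eta^{1/\nu}n^{-s/d}+C\,2^{(J+k)(d/2-s)}n^{-1/2},$$
where $C$ does not depend on $\eta$.

Fix $\eta$ so that the first term is at most $w/8$. The second term is $O(n^{-1/4-s/(2d)})$, which is $o(w)$ because $s<d/2$. Lemma 6 gives $\mathcal R_n(\mathcal F)\gtrsim2^{-2ks}\asymp n^{-s/d}$. ∎

### 3.5 Proof of Proposition 1

Put $\pi_i=P(\{i\})$. The map $f\mapsto(\sqrt{\pi_i}f(i))_i$ identifies $L^2(P)$ with $\ell_2$. Fact 6 then gives (A3) for both classes.

Let $N_i$ be the number of design points equal to $i$, and let $S_i$ be the sum of their noise variables. Put $m=\lceil n^{1/\beta}\rceil$, so that $n\pi_i\asymp(m/i)^\beta$. For $1\le u\le2$,
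$$\mathbb E|S_i|^u\le\mathbb EN_i^{u/2}\le\min\{(n\pi_i)^{u/2},\,n\pi_i\}.$$
Let $q'=q/(q-1)$. We have $\beta q'/2<1<\beta$ and $1/q+\beta/2<1$. Therefore
$$nW_n(\mathcal F_1)=\mathbb E\|S\|_{q'}\lesssim m^{1/q'},\qquad nW_n(\mathcal F_2)=\sum_ii^{-1/q}\,\mathbb E|S_i|\lesssim m^{1/q'}.$$

Both classes contain every function that equals $\pm(2m)^{-1/q}$ on $(m,2m]$ and vanishes elsewhere. On this range $\mathbb E|S_i|\ge c$, which gives matching lower bounds. Since $m^{1/q'}/n\asymp n^{-\alpha(p,q)}$, the widths are as claimed. Theorem 1(c) gives the risk on $\mathcal F_1$.

On $\mathcal F_2$, the LSE at a sampled point $i$ is the mean response there, clipped to $[-i^{-1/q},i^{-1/q}]$. Given the design, its mean squared error at any $i$ is at most $4\min\{i^{-2/q},1/(N_i+1)\}$. Since $\mathbb E(N_i+1)^{-1}\le1/(n\pi_i)$,
$$\mathcal R_n(\mathcal F_2)\lesssim\sum_i\min\{i^{-1-2/p},\,1/n\}\lesssim n^{-2/(2+p)}.$$
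Fact 1 gives the matching lower bound. ∎

## Appendix A: Auxiliary results and standard facts

**Fact 1** (Yang and Barron, 1999). A uniformly bounded class satisfying (A3) has minimax risk of order $n^{-2/(2+p)}$ in our model.

**Fact 2** (Sudakov and Dudley; see Boucheron et al., 2013). If a class contains $M$ functions that are $\epsilon$-separated in $\|\cdot\|_n$, its width given the design is at least $c\epsilon\sqrt{(\log M)/n}$. A uniformly bounded class whose entropy is $O(\epsilon^{-p})$ uniformly over all empirical norms, with $p>2$, has width $O(n^{-1/p})$.

**Fact 3** (Bernstein's maximal inequality; ibid.). A set of $M\ge2$ functions with $|h|\le b$ and $\|h\|\le r$ has width at most $C\big(r\sqrt{(\log M)/n}+b(\log M)/n\big)$.

**Fact 4** (Alon et al., 1997; Mendelson and Vershynin, 2003). Points $x_1,\dots,x_m$ are *$t$-shattered* if there are levels $s_i$ such that, for every sign pattern $\sigma$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-s_i)\ge t$ for all $i$. The largest such $m$ is $\mathrm{fat}_t(\mathcal F)$. Let $\mathcal F$ be bounded by $b$, and let $0<t\le b$.

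- On any $m$ points, $\mathcal F$ has a sup-norm $t$-cover of log-size at most $C(1+\mathrm{fat}_{ct}(\mathcal F))\log^2(emb/t)$.
- In $L^2$ of any probability measure, its $t$-entropy is at most $C(1+\mathrm{fat}_{ct}(\mathcal F))\log(2b/t)$.

In particular, if $\mathrm{fat}_t(\mathcal F)<\infty$ for all $t>0$, then $\mathcal F$ is totally bounded and $W_n(\mathcal F)\to0$.

**Fact 5** (contraction; Meir and Zhang, 2003). Let $\sigma_i$ be independent random signs, let $\phi$ be $L$-Lipschitz, and let $A(h)$ be any term that does not depend on the signs. Then
$$\mathbb E\sup_h\Big\{A(h)+\sum_i\sigma_i\phi(h_i)\Big\}\le\mathbb E\sup_h\Big\{A(h)+L\sum_i\sigma_ih_i\Big\}.$$

**Fact 6** (Carl, 1981; Edmunds and Triebel, 1996).

- Let $2\le u\le\infty$ and $1/p=\lambda-1/2+1/u>0$. The image of the unit ball of $\ell_u$ under $(x_i)\mapsto(i^{-\lambda}x_i)$ has $\ell_2$ entropy of order $\epsilon^{-p}$.
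- For $\mu>d/s$, the unit ball of $B^s_{\mu,\nu}$ is uniformly bounded. Its entropy is of order $\epsilon^{-d/s}$, both in $L^2$ and in the sup norm.
- On the torus, $B^s_{\infty,1}\subset B^s_{\mu,\nu}$ continuously. For integer $s$ and $2\le\mu<\infty$, there are continuous embeddings $B^s_{\infty,1}\subset W^{s,\infty}\subset W^{s,\mu}\subset B^s_{\mu,\mu}$.

*Proof of Lemma 3.* The argument combines offset symmetrization with a standard margin bound; compare Liang et al. (2015) and Rakhlin et al. (2017).

Let $P_n$ be the empirical measure, and let $P_n'$ be that of an independent sample. By Jensen's inequality,
$$D_n\le\mathbb E\sup_h\big(P_nh^2-19P_n'h^2\big).$$
Put $\phi(u)=\min(u^2,\tau^2)$, so that $h^2=\phi(h)+\int_\tau^b2t\,1\{|h|>t\}\,dt$. Define
$$I(h)=(P_n-P_n')\phi(h)-\tfrac12(P_n+P_n')h^2,\qquad J_t(h)=P_n(|h|>t)-2P_n'(|h|>t/2).$$
Since $\phi(h)\le h^2$ and $\int_0^\infty2t\,1\{|h|>t/2\}\,dt=4h^2$,
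$$\tfrac12\big(P_nh^2-19P_n'h^2\big)\le I(h)+\int_\tau^b2t\,J_t(h)\,dt.\tag{8}$$

The function $\phi$ is $2\tau$-Lipschitz. Symmetrize, apply Fact 5, and replace the signs by Gaussians using Jensen's inequality. With $\lambda=\sqrt{2\pi}\,\tau$, this gives
$$\mathbb E\sup_hI(h)\le2\,\mathbb E\sup_h\Big\{\lambda\langle\xi,h\rangle_n-\tfrac12\|h\|_n^2\Big\}\le2\max(\lambda,\lambda^2)\Psi_n\le C(b)\,\tau\Psi_n .$$
For the second inequality, the expression in braces is at most $\lambda F(h)$ when $\lambda\le1$, and equals $\lambda^2F(h/\lambda)$ when $\lambda\ge1$. Taking $\tau=b$ in (8) proves the first claim.

For the second claim, condition on the unordered pairs $\{X_i,X_i'\}$. Take a sup-norm $t/4$-cover of $\mathcal F$ on these points, of size $M_t$. If $g$ approximates $h$ and $E=\{|g|>3t/4\}$, then
$$J_t(h)\le P_n(E)-2P_n'(E).$$
Let $e_i,e_i'\in\{0,1\}$ be the values of $1_E$ on the $i$-th pair. Under the random ordering of the pairs, $n$ times the right side equals
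$$\sum_i\Big\{\tfrac32\sigma_i(e_i-e_i')-\tfrac12(e_i+e_i')\Big\}.$$
The moment generating function of this sum at $4/9$ is at most one. Hence, by Fact 4,
$$\mathbb E\sup_hJ_t(h)\le\frac{9\,\mathbb E\log M_t}{4n}\le C(b,K,q)\,t^{-q}\,\frac{\log^2(enb/t)}n .$$
Insert this into (8) and integrate, using $q>2$. ∎
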